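# Sharp Limits on the Order of Synergism That Bounded Relative Risks Can Establish

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many of $s$ binary causes can be shown to act in a single mechanism when monotonic effects are not assumed and no two risks differ by more than a fixed factor $R>1$. A specified sufficient cause interaction can be established only among fewer than $R$ causes. We show that the existence of some sufficient cause interaction can be established up to order $(1-1/R)s+O(\log s)$ and no further. Our main result is that synergism can be established beyond this point, and that its limit is $Rs/(R+1)+O(s^{7/8})$. Every such table of relative risks is reproduced by sufficient causes of that order, and some tables require them. The lower bound comes from a new empirical condition which does not rest on the irreducibility of any conjunction. For unrestricted risks, we show that a population with no two-way sufficient cause interaction can require a sufficient cause of order $s-(1+o(1))\log_2 s$, and that this too is sharp.

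## 1. Introduction

In the model of Rothman (1976), causes are synergistic when they are components of one sufficient cause. A given set of potential outcomes usually has many sufficient cause representations. VanderWeele and Robins (2006) therefore concentrated on conjunctions that occur in all of them, which they called irreducible conjunctions or sufficient cause interactions. They showed that $m$ causes interact in this sense if the risk when all are present exceeds the sum of the $m$ risks obtained by removing one. VanderWeele and Richardson (2012) developed the general theory of irreducibility, and Ramsahai (2013) used convex polytopes to study the detection of collections of interdependence patterns.

Without monotonicity, the condition of VanderWeele and Robins requires a relative risk greater than $m$. This suggests that modest relative risks say nothing about mechanisms with many components. We show that they can say a great deal, and we determine how much.

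Suppose that there are $s$ causes and that the largest of the $2^s$ risks is at most $R$ times the smallest. Suppose also that the relative risks are known and that monotonicity is not assumed. For fixed $R>1$ and growing $s$, we obtain the following limits.

| Conclusion | Largest attainable $m$ | For $R=2$ |
|---|---|---|
| A specified conjunction of $m$ causes is irreducible | $\lceil R\rceil-1$ | $1$ |
| Some conjunction of $m$ causes is irreducible | $\frac{R-1}{R}s+O(\log s)$ | about $s/2$ |
| Every representation has a sufficient cause involving at least $m$ causes | $\frac{R}{R+1}s+O(s^{7/8})$ | about $2s/3$ |

The first row is elementary and records the reach of the existing condition. The third row is our main result. The difference between the second and third rows shows that any method which infers synergism from irreducibility can fall short by a positive fraction of all the causes. To our knowledge neither of these two limits has been determined before.

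The closest mathematical work concerns subcubes of $\{0,1\}^s$. Blais and Tan (2013) showed that every Boolean function can be approximated, to any fixed accuracy, by a disjunction of conjunctions of length $cs$ with $c<1$. Our problem calls for exact mixtures of such disjunctions, and for the best constant. Meshulam (1992) bounded the size of a family of subcubes none of which is covered by the others. Ellis (2011) derived that bound from an inequality of Bollobás (1965) and gave constructions from randomly placed Hamming balls. We use both of Ellis's devices. The main new step turns the extremal bound into a linear inequality for risks which holds however the sufficient causes overlap.

Section 2 defines two notions of order. Section 3 gives the limits for sufficient cause interactions, and Section 4 gives the limit for synergism. Section 5 removes the bound on relative risks and determines how far apart the two orders can be. Section 6 discusses limitations. Proofs are in the Appendix.

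## 2. Sufficient Causes and Their Order

Let $X_1,\ldots,X_s$ be binary causes of a binary outcome $D$, and let $Q=\{0,1\}^s$. For $x\in Q$, write $D_x(\omega)$ for the potential outcome of individual $\omega$ under the exposure pattern $x$. We call
$$E(\omega)=\{x\in Q: D_x(\omega)=1\}$$
the *response set* of $\omega$. A *population* is a probability distribution on response sets; those of probability zero are discarded. Its risks are $p(x)=pr(D_x=1)$. We assume that confounding has been controlled, so that $p(x)=pr(D=1\mid X=x)$. If covariates are needed for this purpose, everything below applies within a stratum.

Write $x^i$ for the point obtained from $x$ by changing coordinate $i$, and call it a *neighbor* of $x$. Distance in $Q$ is Hamming distance. A *conjunction of order $k$* is a product of $k$ distinct causes, any of which may be replaced by its complement. The points that satisfy it form a subcube with $k$ fixed coordinates and $s-k$ free ones, that is, a subcube of dimension $s-k$.

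Following VanderWeele and Robins (2006), a *sufficient cause representation* is an identity
$$D_x(\omega)=\bigvee_j A_j(\omega)g_j(x)\qquad\text{for all }x\text{ and }\omega,$$
in which the $g_j$ are conjunctions and the $A_j$ are binary functions of the individual's potential outcomes. The order of the sufficient cause $A_jg_j$ is the order of $g_j$. A conjunction is *irreducible* if in every representation some $g_j$ contains all of its factors.

**Definition 1 (Interaction Order and Synergy Order).** The *interaction order* $\iota$ of a population is the largest order of an irreducible conjunction, or $0$ if there is none. Its *synergy order* $\kappa$ is the least $k$ for which some representation has all its sufficient causes of order at most $k$.

Clearly $\iota\le\kappa$. If the true mechanisms form a representation, then one of them involves at least $\kappa$ causes. No larger number can be deduced from the potential outcomes.

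**Lemma 1.** (i) A population has $\kappa\le k$ if and only if each of its response sets is a union, possibly empty, of subcubes of dimension $s-k$.

(ii) A conjunction of the causes indexed by $M$ is irreducible if and only if some response set $E$ contains a point $x$ which satisfies the conjunction and has $x^i\notin E$ for all $i\in M$. Hence $\iota$ is the largest number of neighbors outside $E$ that a point of a response set $E$ has.

Part (ii) is Theorem 3.2 of VanderWeele and Richardson (2012); see also Theorem 3 of VanderWeele and Robins (2006). Taking expectations gives the known empirical condition: the conjunction is irreducible if, at some $x$ satisfying it,
$$p(x)-\sum_{i\in M}p(x^i)>0. \tag{1}$$

**Example 1.** Let $s=3$, and suppose that every individual has the outcome unless $x_1=x_2=x_3$. Each point of the response set has exactly one neighbor outside it, so $\iota=1$. Every two-dimensional subcube contains $000$ or $111$, so $\kappa\ge2$. The outcome is represented both by $X_1\overline{X_2}\vee X_2\overline{X_3}\vee X_3\overline{X_1}$ and by $\overline{X_1}X_2\vee\overline{X_2}X_3\vee\overline{X_3}X_1$. Two causes must act together, although no conjunction of two is irreducible.

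**Definition 2 (Table of Relative Risks).** An *$R$-table* is a function $r:Q\to[1,R]$. A population *fits* $r$ if its risks are a positive constant multiple of $r$.

Thus $R$ bounds the comparison between any two exposure patterns, and the baseline risk is left unspecified. Corollary 1 treats the case in which absolute risks are known.

**Definition 3 (Attainable Orders).** Let $N_s(R)$ be the largest $m$ for which there are an $R$-table $r$ and a conjunction of order $m$ that is irreducible in every population fitting $r$. Let
$$I_s(R)=\max_r\ \min\ \iota,\qquad K_s(R)=\max_r\ \min\ \kappa,$$
where the maxima are over $R$-tables and the minima are over populations fitting $r$.

These quantities correspond to the three rows of the table in Section 1. They refer to no particular test. An upper bound on one of them limits every valid method of inference from relative risks, at any sample size.

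## 3. Sufficient Cause Interactions and Bounded Relative Risks

We first determine how much can be learned through irreducibility.

**Theorem 1.** Let $R>1$ and $s\ge R$. Then

(i) $N_s(R)=\lceil R\rceil-1$;

(ii) $\displaystyle \frac{R-1}{R}\,s\ \le\ I_s(R)\ \le\ \frac{R-1}{R}\,s+\log_2(s+1)$.

By part (i), no refinement of (1) reaches a specified conjunction of higher order than (1) itself can reach. Much higher orders become accessible if the conjunction need not be named. By Lemma 1, a population with $\iota\le m$ has $(s-m)D_x\le\sum_iD_{x^i}$ for every individual, and so
$$(s-m)\,p(x)\le\sum_{i=1}^s p(x^i). \tag{2}$$
This gives the lower bound in part (ii). The upper bound shows that no other argument gains more than $\log_2(s+1)$.

**Remark 1.** These limits depend on the absence of a monotonicity assumption. Consider the table equal to $R$ at $(1,\ldots,1)$ and to $1$ elsewhere. If all effects are known to be positive monotonic, Theorem 6 of VanderWeele and Robins (2006) establishes an $s$-way interaction from this table for every $R>1$.

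## 4. Synergism and Bounded Relative Risks

Example 1 shows that an upper bound on $\iota$ need not be an upper bound on $\kappa$. To limit the synergism that data can establish, we must construct a population whose sufficient causes all have low order.

**Theorem 2.** Let $R>1$, and let $k$ be an integer with
$$\frac{R}{R+1}\,(s+1+\ln s)\le k\le s.$$

(i) Every $R$-table is fitted by a population with $\kappa\le k$.

(ii) Let $p:Q\to(0,1)$ and $h=-\ln(1-p)$. If $\max h\le R\min h$, then some population with $\kappa\le k$ has risks exactly $p$.

In the construction for part (i), each individual has the outcome at all points within distance $s-k-1$ of a random center. The outcomes at distance exactly $s-k$ can be chosen almost freely, and they are used to match the table.

Inequality (2) does not show that this construction is optimal. Since $\iota\le\kappa$, it excludes $\kappa\le k$ for some $R$-table when $R>s/(s-k)$. The construction stops working at about $R=k/(s-k)$. The following empirical condition closes the gap.

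**Theorem 3.** Fix $0<\alpha_0<\alpha_1<1/2$. There are constants $C$ and $s_0$, depending only on $\alpha_0$ and $\alpha_1$, with the following property. Let $s\ge s_0$, let $k$ be an integer with $\alpha_0\le(s-k)/s\le\alpha_1$, and let $s^{-1/8}\le q\le1$. Form $S\subseteq Q$ by including each point independently with probability $q$. Then, with probability at least $1-2^{-s}$, the set $S$ is such that every population with $\kappa\le k$ satisfies
$$\sum_{x\in S}p(x)\ \le\ q\left(\frac{k}{s-k}+Cs^{-1/8}\right)\sum_{x\in Q}p(x). \tag{3}$$

The population in Theorem 3 may be chosen with full knowledge of $S$. Even so, sufficient causes of order $k$ cannot concentrate the outcome on $S$ by a factor of more than about $k/(s-k)$. Raising the risk on a sparse set $S$ by the factor $R$ then gives our main result.

**Theorem 4.** For every $R>1$ there is a constant $C_R$ such that, for all $s$,
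$$\frac{R}{R+1}\,s-C_R\,s^{7/8}\ \le\ K_s(R)\ \le\ \frac{R}{R+1}\,s+\ln s+2 .$$
The lower bound holds for a table taking only the values $1$ and $R$.

Theorems 1 and 4 give
$$K_s(R)-I_s(R)=\frac{s}{R(R+1)}+O(s^{7/8}).$$
For example, take $R=1.1$ and $s$ large. There is a table which forces a mechanism involving more than 52 percent of the causes. The same table is fitted by a population in which no irreducible conjunction involves as many as 10 percent of them. It does not establish the irreducibility of any specified conjunction of two causes.

There is also a discontinuity at $R=1$. A constant table is fitted with $\kappa=0$, whereas $K_s(R)>s/2$ for every fixed $R>1$ and all large $s$.

**Remark 2.** If the exposures are assigned by independent fair coins, the ratio of the two sums in (3) is $pr(X\in S\mid D=1)$. For a set $S$ fixed in advance, (3) is then a hypothesis about one binomial proportion among the cases. Suppose that the risk on $S$ is $R$ times a constant risk elsewhere, and that $k/s$ tends to a limit strictly between $1/2$ and $R/(R+1)$. The proportion tends to $Rq/\{1+(R-1)q\}$. For small fixed $q$ this exceeds the bound in (3) by a constant, so the number of cases needed to detect the violation does not grow with $s$.

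When absolute risks are known, the same results give bounds that nearly coincide for a rare outcome.

**Corollary 1.** Fix $0<a<b<1$. Let $K_s[a,b]$ be the maximum, over all $p:Q\to[a,b]$, of the least synergy order of a population with risks exactly $p$. Then
$$\frac{b}{a+b}\ \le\ \liminf_{s\to\infty}\frac{K_s[a,b]}{s}\ \le\ \limsup_{s\to\infty}\frac{K_s[a,b]}{s}\ \le\ \frac{\ln(1-b)}{\ln(1-a)+\ln(1-b)} .$$

For risks between 1 and 2 percent, the two bounds are $0.667$ and $0.668$. For risks between 10 and 20 percent, they are $0.667$ and $0.679$.

## 5. Synergism Without Sufficient Cause Interactions

VanderWeele and Robins (2006) point out that causes may share a mechanism without exhibiting a sufficient cause interaction. For a specified conjunction, such synergism cannot be identified. Example 1 shows that its presence somewhere among the causes can be. We now allow arbitrary risks and ask how large this effect can become.

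**Theorem 5.** For all sufficiently large $s$ and every integer $m$ with $1\le m\le s$, the following hold.

(i) Every population with $\iota\le m$ has $\kappa\le s-\log_2(s/m)+1$.

(ii) There is a population with a single response set for which $\iota\le m$ and
$$\kappa\ \ge\ s-\log_2(s/m)-9\log_2\log_2s .$$

The risks in part (ii) are all $0$ or $1$, so they determine the population. With $m=1$, they show that no conjunction of two causes is irreducible, and also that some mechanism involves all but $(1+o(1))\log_2s$ of the causes.

**Remark 3.** For a single response set, $\iota$ and $\kappa$ are the 1-sensitivity and the 1-certificate complexity of a Boolean function. Ambainis, Prūsis and Vihrovs (2015) bound certificate complexity using the sensitivity at both values of the function. Irreducibility controls only one of the two. The set used in part (ii) is a union of partial Steiner systems with small independence number, as in Rödl and Šiňajová (1994), but here the block size grows with $s$.

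## 6. Concluding Remarks

Without monotonicity, relative risks of at most $R$ can establish synergism among a fraction $R/(R+1)$ of the causes, and asymptotically no more. Arguments based on irreducibility stop at the fraction $(R-1)/R$.

These results concern the limits of identification. The tables attaining the lower bound are irregular, and our proof of Theorem 3 needs a number of causes far beyond that of any actual study. Theorems 1 and 2 are not asymptotic. All of the results allow arbitrary dependence among the background variables $A_j$, and further assumptions on those variables could support stronger conclusions.

Two questions remain open. We have not determined the true size of the error term in Theorem 4. We have also not closed the gap in Corollary 1, which becomes appreciable when the outcome is common.

## Appendix

Throughout, $B(n,d)=\sum_{j=0}^d\binom nj$.

**Proof of Lemma 1.** In any representation, $E(\omega)$ is the union of the subcubes $\{g_j=1\}$ for which $A_j(\omega)=1$. A subcube of dimension at least $s-k$ is a union of subcubes of dimension $s-k$. This proves one direction of (i). For the other, use all conjunctions $g_j$ of order $k$, and let $A_j(\omega)$ indicate that $\{g_j=1\}\subseteq E(\omega)$. Part (ii) is the cited theorem. ∎

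**Proof of Theorem 1.** (i) By symmetry it suffices to consider the conjunction $X_1\cdots X_m$. If $m<R$, let $r=R$ where the conjunction holds and $r=1$ elsewhere. Every population fitting $r$ satisfies (1).

Now let $m\ge R$, and let $r$ be any $R$-table. For each $x$ satisfying the conjunction and each $i\le m$, give the response set $\{x,x^i\}$ weight $r(x)/m$. A point $y$ not satisfying the conjunction lies in at most one of these sets, whose weight is at most $R/m\le1\le r(y)$. Give $\{y\}$ the weight needed to bring the total at $y$ up to $r(y)$. Normalizing the weights gives a population that fits $r$. By Lemma 1(ii), the conjunction is not irreducible in this population.

(ii) Let $r=R$ at one point $x$ and $r=1$ elsewhere. Then (2) gives $(s-\iota)R\le s$, which is the lower bound.

For the upper bound we use the digit reversal of the van der Corput sequence. Choose $L$ with $2^L\ge s$. Let $v_i\in\{0,1\}^L$ list the binary digits of $i-1$, least significant first. Draw a uniform number from $[0,1)$, and obtain $u(x)$ from it by adding the vector $\sum_ix_iv_i$, modulo 2, to its first $L$ binary digits. Each $u(x)$ is uniform on $[0,1)$. The random response set
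$$E=\{x:u(x)<r(x)/R\}$$
therefore defines a population that fits $r$.

Divide $1,\ldots,s$ into consecutive blocks whose sizes are the powers of two in the binary expansion of $s$, largest first. There are at most $\log_2(s+1)$ blocks. As $i$ runs through a block of size $2^j$, the first $j$ entries of $v_i$ run through $\{0,1\}^j$. For every $x$, the corresponding numbers $u(x^i)$ thus fall one in each dyadic interval of length $2^{-j}$. At least $2^j/R-1$ of them are less than $1/R$, and these neighbors of $x$ belong to $E$.

Summing over blocks, every point has at least $s/R-\log_2(s+1)$ neighbors in $E$. Lemma 1(ii) gives the result. ∎

**Proof of Theorem 2.** If $k=s$, there is no restriction on the response sets, and independent potential outcomes with the required risks will do. Suppose then that $t=s-k\ge1$. The hypothesis can be written as
$$k\ge R\,(t+1+\ln s). \tag{4}$$

(i) We first construct a random family $\mathcal A$ of $t$-subsets of $\{1,\ldots,s\}$ such that every $(t-1)$-subset lies in a member of $\mathcal A$. This is the usual random covering argument (Erdős and Spencer, 1974).

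Select each $t$-subset independently with probability $(\ln s)/(k+1)$. A $(t-1)$-subset lies in $k+1$ of the $t$-subsets, so it is left uncovered with probability at most $1/s$. For each uncovered set, add one of its $k+1$ supersets, chosen uniformly. By symmetry every $t$-subset has the same probability $\eta$ of belonging to $\mathcal A$, and
$$\eta\le\frac{\ln s}{k+1}+\frac{t}{s(k+1)}\le\frac{1+\ln s}{k+1}.$$

Put $w=B(s,t-1)$ and $\sigma=\binom st$. For $1\le j\le t$ we have $\binom s{j-1}\le\frac{t}{k+1}\binom sj$. Summing over $j$ gives $w\le\frac t{k+1}(w+\sigma)$. Hence, by (4),
$$\frac{w+\eta\sigma}{w+\sigma}\le\frac{t+1+\ln s}{k+1}\le\frac1R .$$
For each $x$ we can therefore choose $\theta(x)\in[0,1]$ such that
$$w+\sigma\{\eta+(1-\eta)\theta(x)\}=(w+\sigma)\,r(x)/R. \tag{5}$$

Draw a center $c$ uniformly from $Q$, independently of $\mathcal A$. Let $E$ contain all points within distance $t-1$ of $c$. Include a point $x$ at distance $t$ if the set of coordinates in which it differs from $c$ belongs to $\mathcal A$, and otherwise include it with probability $\theta(x)$. Include no other points.

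For each included $x$ at distance $t$, the $t$-dimensional subcube with opposite corners $c$ and $x$ lies in $E$. By the covering property of $\mathcal A$, these subcubes cover $E$. The resulting population thus has $\kappa\le k$. Its risk at $x$ is $2^{-s}$ times the left side of (5), so it fits $r$.

(ii) Apply (i) to the table $h/\min h$. This gives a random response set containing $x$ with probability $\gamma h(x)$, for some constant $\gamma>0$. Take the union of a Poisson number of independent copies, the number having mean $1/\gamma$. The result is again a union of $t$-dimensional subcubes, and it omits $x$ with probability $e^{-h(x)}=1-p(x)$. ∎

The proof of Theorem 3 requires one lemma. For $F\subseteq\{0,1\}^n$, let $\mathrm{cl}_d(F)$ be the set of points $x$ that lie in a $d$-dimensional subcube all of whose points other than $x$ belong to $F$. The point $x$ itself may or may not belong to $F$.

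**Lemma 2.** If $1\le d<n/2$, then $|\mathrm{cl}_d(F)|\le\rho(n,d)\,|F|$, where
$$\rho(n,d)=\frac{n-d+2}{d}+\frac{2}{n-2d}.$$

**Proof of Lemma 2.** The first part adapts the proof by Ellis (2011, Theorem 4) of Meshulam's bound. We use the inequality of Bollobás (1965): if finite sets $P_1,\ldots,P_N$ and $M_1,\ldots,M_N$ satisfy $P_i\cap M_j=\emptyset$ exactly when $i=j$, then
$$\sum_i\binom{|P_i|+|M_i|}{|P_i|}^{-1}\le1 .$$

Let $A=\mathrm{cl}_d(F)\setminus F$. For each $x\in A$ choose a subcube $H_x$ as in the definition, and let $M_x$ be its set of $n-d$ fixed coordinates. The only point of $A$ in $H_x$ is $x$.

Fix $y\in F$. For each $x\in A$ with $y\in H_x$, let $P_x$ be the set of coordinates in which $x$ and $y$ differ. For two such points $x$ and $x'$, we have $P_{x'}\cap M_x=\emptyset$ exactly when $x'\in H_x$, that is, when $x'=x$. Hence
$$\sum_{x\in A:\ y\in H_x}\binom{n-d+|P_x|}{|P_x|}^{-1}\le1 .$$
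Now sum over $y\in F$. For $1\le j\le d$, the subcube $H_x$ has $\binom dj$ points at distance $j$ from $x$, all of them in $F$. Therefore
$$|F|\ \ge\ |A|\sum_{j=1}^d\frac{\binom dj}{\binom{n-d+j}{j}}\ =\ |A|\sum_{j=1}^d\frac{\binom n{d-j}}{\binom nd}\ =\ |A|\,\frac{B(n,d-1)}{\binom nd}. \tag{6}$$

It remains to estimate the last ratio. Induction on $d$ gives
$$d\binom nd=\sum_{j=0}^{d-1}(n-2j)\binom nj.$$
Let $L$ be a random variable taking the value $l\in\{0,\ldots,d-1\}$ with probability $\binom n{d-1-l}/B(n,d-1)$. Each of these probabilities is at most $\lambda=d/(n-d)$ times the preceding one. So $pr(L\ge l)\le\lambda^l$, and $\mathbb E L\le\lambda/(1-\lambda)=d/(n-2d)$. It follows that
$$\frac{\binom nd}{B(n,d-1)}=\frac{n-2d+2+2\,\mathbb EL}{d}\le\rho(n,d)-1 .$$
Together with (6) and $|\mathrm{cl}_d(F)|\le|F|+|A|$, this proves the lemma. ∎

**Proof of Theorem 3.** We examine each response set inside balls of small radius. The interior of such a ball is much smaller than its boundary, yet the part of the response set in the interior nearly determines which boundary points can belong to it. This lets us take a union bound over subsets of the interior alone.

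Put $t=s-k$ and $\alpha=t/s$, and let
$$\varepsilon=s^{-1/8},\qquad n=\lceil\varepsilon^{-2}\ln s\rceil,\qquad d=\lfloor(\alpha-\varepsilon)n\rfloor,\qquad w=B(s,n-1),\qquad\sigma=\binom sn .$$
All implied constants depend only on $\alpha_0$ and $\alpha_1$. For large $s$ we have $n\le s/4$, $1\le d<n/2$ and $2^d-1\ge s$.

For $c\in Q$, let $W_c$ be the set of the $w$ points within distance $n-1$ of $c$. For $x$ at distance exactly $n$ from $c$, let $[c,x]$ be the $n$-dimensional subcube with opposite corners $c$ and $x$. All of its points other than $x$ lie in $W_c$. For $J\subseteq W_c$, define
$$G_c(J)=\bigl\{x\text{ at distance }n\text{ from }c:\ x\in\mathrm{cl}_d(J\cap[c,x])\bigr\},$$
where the closure is taken within $[c,x]$. These sets do not depend on $S$. Also $G_c(J)$ is empty unless $|J|\ge2^d-1\ge s$.

*Step 1: a property of $S$.* We show that, with probability at least $1-2^{-s}$,
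$$|S\cap G_c(J)|\le(1+\varepsilon)\,q\,|G_c(J)|+\frac{|J|\ln(8w)}{\varepsilon}\qquad\text{for all }c\in Q,\ J\subseteq W_c. \tag{7}$$
For any fixed set $G$,
$$\mathbb E\,e^{\varepsilon|S\cap G|}\le\exp\{q|G|(e^\varepsilon-1)\}\le\exp\{\varepsilon(1+\varepsilon)q|G|\}.$$
By Markov's inequality, (7) fails for a given pair $(c,J)$ with probability at most $(8w)^{-|J|}$. It cannot fail when $|J|<s$. There are $2^s$ centers, and for each there are at most $w^j$ sets $J$ of size $j$. The total probability of failure is thus at most
$$2^s\sum_{j\ge s}8^{-j}=\tfrac87\,4^{-s}\le2^{-s}.$$

Fix $S$ satisfying (7). Let $E$ be any union of $t$-dimensional subcubes, and write $J_c=E\cap W_c$ and $G_c=G_c(J_c)$.

*Step 2: three counts.* Pairs $(c,x)$ at distance $n$ correspond one to one with pairs $(x,U)$, where $U$ is the set of $n$ coordinates in which $c$ and $x$ differ. Under this correspondence $[c,x]$ is the subcube $Q(x,U)$ through $x$ with free coordinates $U$. Whether $x\in\mathrm{cl}_d(F)$ does not depend on whether $x\in F$. Consequently
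$$x\in G_c\iff x\in\mathrm{cl}_d\{E\cap Q(x,U)\}, \tag{8}$$
with the closure taken within $Q(x,U)$.

For each of the $\sigma$ choices of $U$, the subcubes with free coordinates $U$ partition $Q$. Applying Lemma 2 in each of them gives
$$\sum_c|G_c|\le\sigma\,\rho(n,d)\,|E|. \tag{9}$$

Next let $x\in E$, and let $T$ be the set of free coordinates of a $t$-dimensional subcube of $E$ through $x$. The right side of (8) holds whenever $|U\cap T|\ge d$. For uniformly chosen $U$, the variable $|U\cap T|$ is hypergeometric with mean $\alpha n$. The inequality of Hoeffding (1963) for sampling without replacement gives
$$pr\{|U\cap T|\le(\alpha-\varepsilon)n\}\le e^{-2\varepsilon^2n}\le s^{-2}.$$
So $x\in G_c$ for at least $(1-s^{-2})\sigma$ centers $c$. Summing over $x\in S\cap E$ gives
$$\sum_c|S\cap G_c|\ge(1-s^{-2})\,\sigma\,|S\cap E|. \tag{10}$$

Finally, each point lies in exactly $w$ of the sets $W_c$, so
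$$\sum_c|J_c|=w\,|E|. \tag{11}$$

*Step 3: conclusion.* Sum (7) over $c$ with $J=J_c$, use (9)–(11), and divide by $\sigma$. This gives
$$(1-s^{-2})\,|S\cap E|\le\left\{(1+\varepsilon)\,q\,\rho(n,d)+\frac{w\ln(8w)}{\sigma\varepsilon}\right\}|E|. \tag{12}$$
Since $d/n=\alpha+O(\varepsilon)$ and $1/n=O(\varepsilon)$,
$$\rho(n,d)=\frac{1-\alpha}{\alpha}+O(\varepsilon)=\frac kt+O(\varepsilon).$$

For $j\le n$ we have $\binom s{j-1}\le\frac n{s-n+1}\binom sj$. Summing a geometric series gives $w/\sigma\le n/(s-2n+1)\le2n/s$. Also $w\le(s+1)^{n-1}$, so $\ln(8w)\le n\ln(s+1)$ for $s\ge7$. As $s=\varepsilon^{-8}$,
$$\frac{w\ln(8w)}{\sigma\varepsilon}\le\frac{2n^2\ln(s+1)}{s\,\varepsilon}=O(\varepsilon^3\ln^3s).$$
For large $s$ this is at most $\varepsilon^2\le q\varepsilon$. Thus (12) yields
$$|S\cap E|\le q\,(k/t+C\varepsilon)\,|E|$$
for every union $E$ of $t$-dimensional subcubes. By Lemma 1(i), this applies to every response set of a population with $\kappa\le k$. Averaging over the population gives (3). ∎

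**Proof of Theorem 4.** Let $k=\lceil R(s+1+\ln s)/(R+1)\rceil$, which is at most $Rs/(R+1)+\ln s+2$. If $k\le s$, then $K_s(R)\le k$ by Theorem 2. If $k>s$, the same inequality is trivial.

For the lower bound it suffices to treat large $s$, since $C_R$ can be increased to cover the rest. Choose $0<\alpha_0<1/(R+1)<\alpha_1<1/2$, and let $C$ be the constant of Theorem 3. Put
$$q=\varepsilon=s^{-1/8},\qquad R'=R-(R^2+C+1)\varepsilon,\qquad k=\left\lfloor\frac{R's}{R'+1}\right\rfloor .$$
Then $k/(s-k)\le R'$ and $k=Rs/(R+1)-O(s^{7/8})$, and Theorem 3 applies for large $s$.

By Chebyshev's inequality, $|S|\ge(1-\varepsilon)\varepsilon2^s$ except with probability at most $\varepsilon^{-3}2^{-s}$. We may therefore fix a set $S$ of at least this size for which the conclusion of Theorem 3 holds. Let $r=R$ on $S$ and $r=1$ elsewhere, and put $q'=|S|/2^s$. The function $Rq'/\{1+(R-1)q'\}$ increases with $q'$, so every population fitting $r$ has
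$$\frac{\sum_{x\in S}p(x)}{\sum_{x\in Q}p(x)}=\frac{Rq'}{1+(R-1)q'}\ \ge\ \frac{R\varepsilon(1-\varepsilon)}{1+(R-1)\varepsilon}\ \ge\ \varepsilon(R-R^2\varepsilon)\ >\ \varepsilon(R'+C\varepsilon).$$
This violates (3). Every such population therefore has $\kappa>k$. ∎

**Proof of Corollary 1.** For the lower bound, take $p=ar$, where $r$ is the table given by Theorem 4 for $R=b/a$. For the upper bound, apply Theorem 2(ii) with $R=\ln(1-b)/\ln(1-a)$. ∎

**Proof of Theorem 5.** (i) Let $x$ belong to a response set $E$. Let $H$ be a maximal subcube of $E$ through $x$, and let $d$ be its dimension. By maximality, for each of the $s-d$ fixed coordinates $i$ there is a point $y\in H$ with $y^i\notin E$. By Lemma 1(ii), each $y$ serves for at most $m$ coordinates. Hence $s\le d+m2^d\le2m2^d$, so $d\ge\log_2(s/m)-1$. Lemma 1(i) gives the result.

(ii) Identify points of $Q$ with subsets of $\{1,\ldots,s\}$. Put
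$$t=\lceil\log_2(s/m)+9\log_2\log_2s\rceil,\qquad j=\lfloor t/2\rfloor .$$
For large $s$ we have $2\le t\le2\log_2s\le s$. Call two $j$-subsets *adjacent* if one is obtained from the other by exchanging a single element. Give the $j$-subsets independent uniform labels, and let $Z_1$ consist of those whose label is smaller than the label of every adjacent set. A given $j$-subset belongs to $Z_1$ with probability $1/\{1+j(s-j)\}\ge1/(ts)$.

No two members of $Z_1$ are adjacent, so their Hamming distances are at least 4. Every point of $Q$ thus has at most one neighbor in $Z_1$. Let $Z$ be the union of $m$ independent copies of $Z_1$, and take $E=Q\setminus Z$ as the only response set. Then $\iota\le m$ by Lemma 1(ii), and the origin belongs to $E$.

Fix a $t$-subset $T$. It has at least $2^t/(t+1)$ subsets of size $j$, and at most $t^4$ of them are within two exchanges of any given one. We can therefore choose greedily at least $2^t/\{t^4(t+1)\}$ of them, no two within two exchanges of each other. The events that these sets belong to $Z_1$ depend on disjoint collections of labels, and so are independent. The probability that no member of $Z$ is contained in $T$ is thus at most
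$$\exp\left\{-\frac{m\,2^t}{s\,t^5(t+1)}\right\}\le\exp\left\{-\frac{(\log_2s)^3}{128}\right\}.$$

There are at most $s^t=\exp\{O(\log^2s)\}$ choices of $T$. For large $s$, some realization of $Z$ therefore has a member inside every $t$-subset. For that realization, no $t$-dimensional subcube through the origin lies in $E$. By Lemma 1(i), $\kappa\ge s-t+1$, which gives the stated bound. ∎
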